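\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdg}{blkdg}
\allowdisplaybreaks

\title{Uniquely Stationary Distributed LQG Control\\ Is Cryptographically Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon Linear Quadratic Gaussian (LQG) control with a linear output-feedback controller of prescribed sparsity. Such a problem is Uniquely Stationary (US) if all its stationary points are global minima. Gradient descent converges to the optimum of every US problem, and US has been proposed as an extension of Quadratic Invariance (QI), under which the optimum is computable in polynomial time. We ask whether this tractability extends to US. First, we reduce the Sink-of-Verifiable-Line problem to US instances with $m$ fully decentralized agents and horizon two, in which all data matrices, and the inverses of all weights and covariances, are bounded by an absolute constant. The cost is a quartic polynomial with exactly one stationary point. For any fixed $c>0$, every controller within $m^{1-c}$ of the optimal cost reveals the sink, while the zero controller is already within $O(m)$. Hence, if subexponentially secure indistinguishability obfuscation and injective one-way functions exist, no polynomial-time algorithm attains this accuracy on all such instances. Second, we prove that deciding whether an instance with data of this kind is US is coNP-hard.
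\end{abstract}

\section{Introduction}

When the inputs of a dynamical system are chosen by agents with different measurements, optimal control becomes difficult both analytically \cite{Wit} and computationally \cite{PT,BT}. Much of distributed control is therefore a search for conditions under which an optimal controller can be computed. For linear controllers the standard condition is Quadratic Invariance (QI), which characterizes convexity in the Youla parameter \cite{RL,LL}. In finite horizon it reduces the Linear Quadratic Gaussian (LQG) problem to a system of linear equations.

A second approach studies the cost directly as a function of the gains. After the global convergence theorem for the centralized regulator \cite{Fazel}, Furieri and Kamgarpour \cite{FK} introduced the class of Uniquely Stationary (US) problems, whose stationary points are all globally optimal. They proved that gradient descent converges to the optimal cost on this class, and that the class contains all QI sparsity patterns as well as problems that are not QI. They also called for more general tests for US and suggested studying gradient dominance. Later work obtained gradient dominance and learning guarantees under QI \cite{FZK}, and benign landscapes for other synthesis problems \cite{ZPT,ZT}. The two sufficient conditions for US in \cite{FK}, namely QI and convexity in the gains, each give a convex program. This leaves open whether the absence of spurious stationary points is by itself a reason for tractability.

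Existing hardness results for local search do not settle this question. Hub\'a\v{c}ek and Yogev \cite{HY} proved cryptographic hardness of continuous local search for functions given by circuits. Finding approximate KKT points is complete for the class CLS, for functions given by circuits \cite{FGHS}, for polynomials of degree five \cite{BR} and for quadratic programs \cite{QP}. These results concern constrained domains and rely on exponentially fine precision. Moreover, the completeness results do not promise a unique stationary point. The coexistence of benign loss landscapes with worst-case hardness has also been studied in machine learning \cite{Furman}. To our knowledge, no hardness result was available for coarsely minimizing an explicit, coercive polynomial of fixed degree with bounded coefficients and a single stationary point.

Our contributions are the following. First, we reduce the Sink-of-Verifiable-Line (SVL) problem to the approximate solution of US problems. SVL is hard if subexponentially secure indistinguishability obfuscation and injective one-way functions exist \cite{BPR}. Under this assumption, no algorithm, in any parametrization, solves all US problems in polynomial time. This holds for horizon two, diagonal gains, well-conditioned data and an additive error $m^{1-c}$, where $m$ is the number of agents and $c>0$ is any constant. Second, we prove that recognizing US is coNP-hard for the same type of data, with no cryptographic assumption.

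We borrow three ideas: reversible simulation of a verifiable line \cite{Bennett,AKV,BPR}, drawing a line as a valley in a landscape that otherwise slopes back to its start \cite{HY,FGHS}, and enforcing circuit gates by penalties with geometrically decreasing weights \cite{QP}. Two further constructions make the result possible. One shows that a well-conditioned LQG cost can be flat to doubly exponential precision, so that any tiny landscape can be drawn on it. The other digs a well of inverse polynomial depth at the end of the valley without creating a second stationary point.

\emph{Paper structure:} Section~\ref{se:background} states the problem and the hardness assumption. Section~\ref{se:hard} proves the main result, and Section~\ref{se:tests} treats tests for US. Section~\ref{se:conclusions} concludes. The lemmas are proved in the Appendix.

\section{Background and Problem Statement}
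\label{se:background}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\|\cdot\|$ for the spectral norm and $\odot$ for the entrywise product. The size of a derivative is its norm as a multilinear map with respect to $|\cdot|_\infty$. Two functions are \emph{$\delta$-close in $C^2$} if their values and their first two derivatives differ by at most $\delta$. Rational numbers are written in binary. The integer $n$ bounds the size of the input of a reduction, and $\poly(n)$ is a fixed polynomial that may change from line to line. By padding, $n$ may be assumed larger than any given constant.

\subsection{Problem setup}
We use the model of \cite{FK}:
\[
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad t=0,\dots,N-1.
\]
Here $x_0,w_t,v_t$ are independent Gaussian vectors with covariances $\Sigma_0,\Sigma^w_t,\Sigma^v_t$, which we take to be centered. The stacked inputs and outputs are related by $\mathbf u=\K\mathbf y$, where $\K$ belongs to a subspace $\mathcal K$ of causal gains. Problem $\mathcal P_K$ is to minimize
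\[
J(\K)=\mathbb E\Big[\sum_{t=0}^{N-1}\big(x_t^\T M_tx_t+u_t^\T R_tu_t\big)+x_N^\T M_Nx_N\Big]
\]
over $\mathcal K$. Its optimal value is $J^\star$. Derivatives of $J$ are always taken within $\mathcal K$. Our lower bounds hold on the following small class.

\begin{definition}
\label{de:regular}
An instance of $\mathcal P_K$ is \emph{regular with $m$ agents} if:
\begin{enumerate}
\item $N=2$, the data are rational, and there are $m$ inputs, $m$ outputs and $3m$ states;
\item $\mathcal K$ consists of the diagonal matrices, so that $u_0=\alpha\odot y_0$ and $u_1=\beta\odot y_1$ with $\alpha,\beta\in\R^m$;
\item every data matrix has norm at most $10^4$, and $M_t,R_t,\Sigma_0,\Sigma_t^w,\Sigma_t^v\succeq I/3$.
\end{enumerate}
\end{definition}

For a regular instance we identify $\K$ with $(\alpha,\beta)\in\R^{2m}$. The cost is a coercive polynomial of degree at most four, and $0\le J^\star\le J(0)=O(m)$.

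\subsection{Unique stationarity}
\begin{definition}
Problem $\mathcal P_K$ is \emph{Uniquely Stationary} (US) \cite{FK} if $\nabla J(\K)=0$ implies $J(\K)=J^\star$. The cost is \emph{gradient dominated} if there is a finite constant $C$ such that $J(\K)-J^\star\le C|\nabla J(\K)|^2$ for all $\K\in\mathcal K$.
\end{definition}

On a US problem, gradient descent with Wolfe steps converges in cost to $J^\star$ from every initial controller \cite[Proposition~1]{FK}. That result gives no rate.

\subsection{Verifiable lines}
\begin{definition}[\cite{AKV,BPR}]
An instance of \emph{Sink-of-Verifiable-Line} (SVL) consists of a string $\mathsf x_0\in\{0,1\}^\nu$ and a Boolean circuit, with the following promise. There are strings $\mathsf x_1,\dots,\mathsf x_{2^\nu}\in\{0,1\}^\nu$ such that, for $0\le i\le2^\nu$, the circuit accepts $(i,\mathsf x)$ if and only if $\mathsf x=\mathsf x_i$. When it accepts and $i<2^\nu$, it also outputs $\mathsf x_{i+1}$. The task is to find the \emph{sink} $\mathsf x_{2^\nu}$.
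\end{definition}

The usual formulation has separate successor and verifier circuits and a length at most $2^\nu$. It reduces to this one by merging the circuits and repeating the last string.

\begin{theorem}[Bitansky, Paneth and Rosen \cite{BPR}]
\label{th:BPR}
Suppose that indistinguishability obfuscation for polynomial-size circuits and injective one-way functions exist, both with subexponential security. Then no probabilistic polynomial-time algorithm solves SVL.
\end{theorem}

\section{Hardness of Uniquely Stationary Problems}
\label{se:hard}

Our main result is an unconditional reduction.

\begin{theorem}
\label{th:main}
Fix $c\in(0,1)$. Every SVL instance can be mapped in polynomial time to a regular instance of $\mathcal P_K$, with some number $m$ of agents, such that:
\begin{enumerate}
\item $J$ has exactly one stationary point, its Hessian there is positive definite, and $J$ is gradient dominated. In particular, $\mathcal P_K$ is US.
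\item The sink can be computed in polynomial time from any rational $\K\in\mathcal K$ with
\begin{equation}
\label{eq:accuracy}
J(\K)\le J^\star+m^{1-c}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{co:main}
Under the assumptions of Theorem~\ref{th:BPR}, for no $c>0$ does a probabilistic polynomial-time algorithm achieve \eqref{eq:accuracy} on all regular US instances.
\end{corollary}

The proof has three parts. We first build regular instances with an almost flat cost. We then build a polynomial in three variables whose gradient is small only near a point that encodes the sink. Finally, we draw this polynomial on the flat cost and add the well.

\subsection{Flat costs from well-conditioned data}

Put $L=2n$ and $\omega=2^{-2^n}$. Split the agents into blocks of $L+1$, called \emph{registers}. Within a register, denote the gains by $(\alpha_l,\beta_l)$ for $l=0,\dots,L$, set $\beta_{L+1}=0$, and define
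\[
d_l=\alpha_l-\beta_l,\qquad \mu_l=\alpha_l\beta_l-\beta_{l+1}.
\]
Let $q(\beta)$ be a polynomial of degree at most two in all $m$ second-stage gains, with rational coefficients of modulus at most $m^{-2}$. Define
\begin{equation}
\label{eq:Psi}
\Psi(\K)=\sum_{\text{registers}}\ \sum_{l=0}^{L}\big(100\,d_l^2+\mu_l^2\big)+q(\beta).
\end{equation}
If all $d_l$ and $\mu_0,\dots,\mu_{L-1}$ vanish in a register, then $\beta_l=\beta_0^{2^l}$ and the register costs $\beta_0^{2^{L+2}}$. Thus a register stores any number in $[-1/2,1/2]$, together with its repeated squares, at a cost below $\omega$.

\begin{lemma}
\label{le:realize}
A regular instance with $J=10\Psi+\mathrm{const}$ can be computed from $q$ in polynomial time.
\end{lemma}

\begin{lemma}
\label{le:bounded}
Both $\Psi(\K)$ and $\frac12\langle\nabla\Psi(\K),\K\rangle$ are at least $96|\K|^2+\frac14|\alpha\odot\beta|^2-40002m$. Hence $|\K|\le b:=21m$ whenever $\K$ is stationary or $\Psi(\K)\le0$.
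\end{lemma}

To describe a register at a stationary point, put
\[
f_l=\frac12\frac{\partial q}{\partial\beta_l},\qquad \theta_l=\mu_l\Big(2-\frac{\mu_l}{100}\Big),\qquad a_l=1+\frac{\beta_l^2}{100},\qquad \mu_{-1}=0.
\]

\begin{lemma}
\label{le:register}
At a stationary point of $\Psi$, every register satisfies
\begin{equation}
\label{eq:stat}
d_l=-\frac{\mu_l\beta_l}{100},\qquad a_l\mu_l=\beta_l^2-\beta_{l+1},\qquad \mu_{l-1}=\theta_l\beta_l+f_l,
\end{equation}
and $\partial(100d_0^2+\mu_0^2)/\partial\beta_0=2\theta_0\beta_0$. Moreover:
\begin{enumerate}
\item If $\mu_l=\theta\beta_{l+1}$ for some $\theta\ge0$, then $0\le\beta_{l+1}\le\beta_l^2$, $\mu_l\ge0$ and $\theta_l\ge0$.
\item Let $k\le n$ and $f_l=0$ for all $l>k$. Then $\theta_k\ge0$. If also $|\beta_k|\le1/2$, then $\theta_k\le2\omega$ and $|d_l|,|\mu_l|\le\omega$ for all $l\ge k$.
\item Let $f_l=0$ for all $l>1$, and let $f_0=w(\beta_0-\ell)$ with $0<w\le1$, $|\ell|\le1/4$ and $|f_1|\le w/6$. Then $|\beta_1|\le1/2$, and $|\beta_0-\ell|$, $|d_0|$, $|\mu_0|$ are at most $2(|f_1|+\omega)/w$.
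\end{enumerate}
\end{lemma}

\subsection{A polynomial that leads to the sink}

\begin{definition}
A \emph{guide} to $s^\star\in\{0,1/4\}^n$ is a pair of $C^3$ maps $F:\R^3\to\R$ and $O:\R^3\to\R^n$ for which there is $z^\star\in[-1/4,1/4]^3$ such that, on the cube $|z|_\infty\le2^{n+1}$:
\begin{enumerate}
\item[(G1)] $F$, $O$ and their derivatives up to order three are bounded by $2^{\poly(n)}$, and a given polynomial-time algorithm evaluates them up to order two at rational points;
\item[(G2)] $z_i\,\partial_iF(z)\ge0$ whenever $|z_i|\ge1/4$;
\item[(G3)] $|z-z^\star|\le2^{\poly(n)}|\nabla F(z)|$;
\item[(G4)] $\nabla^2F(z^\star)\succeq I$ and $O(z^\star)=s^\star$.
\end{enumerate}
\end{definition}

A guide is specified by its evaluation algorithm alone. Neither $z^\star$ nor $s^\star$ is given.

\begin{lemma}
\label{le:guide}
Consider an SVL instance of size at most $n$, and let $s^\star\in\{0,1/4\}^n$ be computable from the instance and its sink in polynomial time. Then a guide to $s^\star$ can be constructed from the instance in polynomial time.
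\end{lemma}

A \emph{circuit} with input $z$ is a list of gates $g_j=\ell_j^2$, where $\ell_j$ is a rational affine form in $z,g_1,\dots,g_{j-1}$. Its outputs are further affine forms in the inputs and gates. We also evaluate circuits with errors:
\begin{equation}
\label{eq:errors}
g_j=(\ell_j+e_j)(\ell_j+e_j+e_j')-e_j''.
\end{equation}
Every form is then a polynomial in $(z,r)$, where $r$ collects the errors.

\begin{lemma}
\label{le:sensitivity}
Consider a circuit of depth $D$ in which the moduli of the coefficients of each form sum to at most $W\ge2$. Put $\Lambda=(10W)^{3D+3}$, and suppose that all $|\ell_j|\le1$ at $(z,0)$. Then, within maximum-norm distance $1/\Lambda$ of $(z,0)$, every form changes by at most $1/8$, and its derivatives of orders one to three are at most $\Lambda$.
\end{lemma}

\begin{lemma}
\label{le:approx}
Given a guide and $\delta\in(0,1)$, one can construct in time polynomial in $n$ and $\log(1/\delta)$ a circuit with outputs $p,o_1,\dots,o_n$ such that, on $|z|_\infty\le2^n$, all $|\ell_j|\le1/8$ and the outputs are $\delta$-close in $C^2$ to $F,O_1,\dots,O_n$.
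\end{lemma}

\subsection{Adding a well without adding stationary points}

A \emph{Boolean system} is a system $Ex=h$ of $n$ linear equations in $x\in\{0,1\}^n$, with integer data of modulus at most $n$. The relation $x_3=\mathrm{NAND}(x_1,x_2)$ is equivalent to $x_1+x_2+2x_3-x_4=2$, where the slack bit $x_4$ is uniquely determined. Hence, after padding, the accepted inputs of any Boolean circuit correspond one-to-one to the solutions of a Boolean system of polynomial size. Both directions of the correspondence are computable in polynomial time.

\begin{proposition}
\label{pr:main}
Suppose we are given a Boolean system and a guide to $s^\star=x^\star/4$, where $x^\star$ is a solution. In polynomial time one can construct a regular instance and a number $\eps_0\ge1/\poly(n)$ such that:
\begin{enumerate}
\item If $x^\star$ is the only solution, then $J$ has exactly one stationary point, its Hessian there is positive definite, and $J$ is gradient dominated.
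\item Every $\K$ with $J(\K)\le J^\star+\eps_0$ yields a solution by rescaling and rounding $n$ designated gains.
\item If there are at least two solutions, the instance is not US.
\end{enumerate}
\end{proposition}

\begin{proof}
We construct $q$ and apply Lemma~\ref{le:realize}.

\medskip\noindent\emph{The guide circuit.}
Apply Lemma~\ref{le:approx} with $\delta=2^{-\poly(n)}\le1/16$. By (G1), (G3) and (G4), we can take $\delta$ so small that, on $|z|_\infty\le2^n$,
\begin{equation}
\label{eq:delta}
|\nabla F(z)|_\infty\le2\delta\ \Longrightarrow\ |z-z^\star|\le\sqrt\delta\ \Longrightarrow\ \nabla^2p(z)\succeq\tfrac34I\ \text{ and }\ |o(z)-s^\star|\le2^{-n-1}.
\end{equation}
Let $D\ge1$ be the number of gates of this circuit. We will use $D+4n+4$ registers. This fixes $m$ and $b$, and $b\le2^n$ for large $n$.

\medskip\noindent\emph{The test circuit.}
For $s\in\R^n$ put $x=4s$ and
\[
U(s)=\kappa^9\Big(\sum_{i=1}^n(x_i^2-x_i)^2+|Ex-h|^2\Big).
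\]
We compute $U$ with $3n$ gates. Those of level one square $\kappa s_i$. Those of level two square $\kappa^4(x_i^2-x_i)$ and $\kappa^4(Ex-h)_i$, and $U$ is $\kappa$ times their sum. Choose $\kappa=1/\poly(n)$ so that the moduli of the coefficients of each form sum to at most one, and so that $|\ell_j|\le1/8$ and $U\le1/4$ on $|s|_\infty\le b$.

The zeros of $U$ are the points $x/4$, where $x$ is a solution. There are $\rho\le1/16$ and $u$, both at least $1/\poly(n)$, such that
\begin{equation}
\label{eq:U}
\nabla^2U\succeq\rho I\ \text{ within distance $\rho$ of a zero},\qquad U\ge2u\ \text{ at distance at least $\rho$ from all zeros}.
\end{equation}
The first claim holds because $\nabla^2U\succeq32\kappa^9I$ at a zero and the third derivatives nearby are $O(\kappa^9)$. For the second, let $U_0=U/\kappa^9$ and let $\hat x$ be a Boolean vector nearest to $x$. Then $|x-\hat x|\le2\sqrt{U_0}$. The integer vector $E\hat x-h$ therefore has norm at most $(1+2\|E\|)\sqrt{U_0}$, and it vanishes when this is below one.

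\medskip\noindent\emph{The cost.}
The registers are assigned as follows.
\begin{itemize}
\item Each coordinate of $z\in\R^3$ and $s\in\R^n$ is the gain $\beta_0$ of an \emph{input register}.
\item Each gate of the two circuits has a \emph{gate register}. Its value $g_j$ is the gain $\beta_1$, and we put $e_j=\beta_0-\ell_j$.
\item The last register is the \emph{amplifier}. For an integer $k$ chosen below, put $\bar v=1-2^{1-k}$, $\ell_A=\bar v-U$, $e_A=\beta_0-\ell_A$ and $V=\beta_k$.
\end{itemize}
All forms, including $p$, $o$ and $U$, are now affine in $\beta$. Define the quadratic polynomial
\begin{equation}
\label{eq:q}
q=\sum_{j=1}^{D}\eps^je_j^2+\eps^{D+1}p+\sigma|s-o|^2+\eta\sum_{\text{level }1}e_j^2+\eta^2\sum_{\text{level }2}e_j^2+\eta^3e_A^2-\eta^7V^2,
\end{equation}
where the first sum is over the guide gates. The parameters are chosen in this order:
\begin{enumerate}
\item[(i)] $\eps=2^{-\poly(n)}\le2^{-n}$ sufficiently small, and $\sigma=\eps^{D+2}$;
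\item[(ii)] $k\ge5$ with $2\ln(1/\sigma)\le2^ku$ and $2^k\le\poly(n)$;
\item[(iii)] $\eta=1/\poly(n)$ sufficiently small.
\end{enumerate}
Below, factors $2^{\poly(n)}$ multiplying a power of $\eps$ do not depend on $\eps$, and factors $\poly(n)$ multiplying a power of $\eta$ do not depend on $\eta$. The smallness conditions that we use can thus be met. In particular, the coefficients of $q$ have modulus at most $m^{-2}$. We also have $k\le n$ and $1/8\le\bar v^{2^k}\le1/7$. A quantity is \emph{negligible} if it is bounded by $2^{\poly(n)}\omega$. For large $n$, this is smaller than any fixed power of $\sigma$.

\medskip\noindent\emph{New coordinates.}
Let $r$ collect the \emph{residuals}: all $e_j$, $e_A$, and the quantities $d_0,\dots,d_L,\mu_0,\dots,\mu_{L-1}$ of every register. The gains are recovered from $(z,s,r)$ one after another, through $\beta_0=\ell_j+e_j$, $\alpha_l=\beta_l+d_l$ and $\beta_{l+1}=\alpha_l\beta_l-\mu_l$. Hence $\K\mapsto(z,s,r)$ is a polynomial bijection with polynomial inverse. In these coordinates the gates obey \eqref{eq:errors}, and
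\begin{equation}
\label{eq:coordinates}
\Psi=Q(r)+\eps^{D+1}p(z,r)+\sigma|s-o(z,r)|^2-\eta^7V(s,r)^2+\sum_{\text{registers}}\mu_L^2,
\end{equation}
where $Q$ is a diagonal positive definite quadratic form.

Lemma~\ref{le:sensitivity} applies to $p$ and $o$ with $\Lambda=2^{\poly(n)}$. The function $V$ is computed by the test circuit followed by $k$ squarings, and $V(s,0)=(\bar v-U(s))^{2^k}$. For $|s|_\infty\le b$ the lemma applies to $V$ with $W=2$ and depth $k+2$, so that $\Lambda=\poly(n)$.

The \emph{output index} of a register is $0$ for an input, $1$ for a gate and $k$ for the amplifier. Its \emph{tail residuals} are those $d_l,\mu_l$ for which $l$ is at least the output index. The others are \emph{head residuals}. A register is \emph{quiet} if its gain $\beta_l$ at the output index has modulus at most $1/2$ and its tail residuals have modulus at most $\omega$. In that case $|\beta_{l+1}|\le\beta_l^2+2\omega$ along the tail. After $j$ steps, $|\beta_l|\le2^{-2^j}+4^j\omega$, so $\alpha_L$ and $\beta_L$ are negligible. When $|\K|_\infty\le b$, the product rule bounds the first two derivatives of every gain with respect to $(z,s,r)$ by $2^{\poly(n)}$. The term $\mu_L^2=(\alpha_L\beta_L)^2$ of a quiet register then has negligible value, gradient and Hessian.

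\medskip
In Steps 1--5 we assume that $x^\star$ is the only solution. Let $\K$ be a stationary point, so that $|\K|\le b$ by Lemma~\ref{le:bounded}.

\medskip\noindent\emph{Step 1: the gates are nearly exact.}
We show by induction that every guide gate is quiet and has head residuals at most $\sqrt\eps$. If this holds before gate $j$, Lemma~\ref{le:sensitivity} gives $|\ell_j|\le1/4$. The value $g_j$ occurs only in terms of \eqref{eq:q} with weight at most $\eps^{j+1}$, so $|f_1|\le\eps^{j+1}2^{\poly(n)}$. Lemma~\ref{le:register}(3) with $w=\eps^j$ bounds the head residuals by $\eps2^{\poly(n)}\le\sqrt\eps$, and Lemma~\ref{le:register}(2) shows that the register is quiet. The same argument with $w=\eta$ and $w=\eta^2$ shows that the test gates are quiet, with head residuals at most $\eta\poly(n)\le\sqrt\eta$. Consequently
\begin{equation}
\label{eq:Uclose}
|U(s,r)-U(s)|+|\nabla_sU(s,r)-\nabla U(s)|\le\eta\poly(n).
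\end{equation}

\noindent\emph{Step 2: $z$ is close to $z^\star$.}
Vary $z_i$, keeping fixed the residuals of the guide gates and all other gains outside those gates. By stationarity and Lemma~\ref{le:register},
\[
2\theta z_i+\eps^{D+1}\partial_{z_i}p(z,r)+\sigma\,\partial_{z_i}|s-o(z,r)|^2
\]
is negligible, where $\theta$ is the quantity $\theta_0$ of the register of $z_i$. Dividing by $\eps^{D+1}$ and using Step~1 gives
\[
\big|2\eps^{-D-1}\theta z_i+\partial_iF(z)\big|\le\tfrac32\delta.
\]
By Lemma~\ref{le:register}(2), $\theta\ge0$, and the first term is negligible if $|z_i|\le1/2$. If $|z_i|>1/2$, the two terms have the same sign by (G2). In both cases $|\partial_iF(z)|\le2\delta$. From \eqref{eq:delta} and Lemma~\ref{le:sensitivity} we obtain $|z-z^\star|\le\sqrt\delta$ and $|o(z,r)-s^\star|\le2^{-n}$.

\medskip\noindent\emph{Step 3: the force exerted by the amplifier.}
Put $\lambda=\eta^3e_A$. We claim that the amplifier is quiet, that its head residuals are at most $2\eta^3$, and that
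\begin{equation}
\label{eq:lambda}
0\le\lambda\le\ell_A^{2^k}.
\end{equation}
By \eqref{eq:Uclose}, $1/2\le\ell_A\le\bar v+\eta\poly(n)$, so $\ell_A^{2^k}\le1/6$. In the amplifier $f_0=\eta^3(\beta_0-\ell_A)$, $f_k=-\eta^7\beta_k$, and all other $f_l$ vanish. Set $\hat\theta_k=\theta_k-\eta^7$ and $\hat\theta_l=\theta_l$ for $l<k$. For $0\le l<k$, \eqref{eq:stat} gives
\begin{equation}
\label{eq:amp}
\mu_l=\hat\theta_{l+1}\beta_{l+1},\qquad(1+a_l\hat\theta_{l+1})\beta_{l+1}=\beta_l^2,\qquad(\theta_0+\eta^3)\beta_0=\eta^3\ell_A.
\end{equation}
Suppose that $\hat\theta_k\ge0$. Repeated use of Lemma~\ref{le:register}(1) gives $\theta_0\ge0$ and $0\le\beta_k\le\beta_0^{2^k}\le\ell_A^{2^k}\le1/6$. Lemma~\ref{le:register}(2) then gives $\theta_k\le2\omega<\eta^7$, a contradiction. Since $\theta_k\ge0$, we conclude that $-\eta^7\le\hat\theta_k<0$.

We now prove, for $l=k,k-1,\dots,0$, that
\begin{equation}
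\label{eq:induction}
0\le-\hat\theta_l\le\eta^73^{k-l}\prod_{j=l+1}^k\beta_j,\qquad \beta_j^2\le\beta_{j+1}\le(1+2\eta^5)\beta_j^2\quad(l\le j<k).
\end{equation}
The case $l=k$ was just shown. If \eqref{eq:induction} holds for $l$, then $0\le\beta_j\le b^{2^{j-k}}$ for $l<j\le k$. The product is thus at most $b^2$, and $|\hat\theta_l|\le\eta^73^kb^2\le\eta^6$. For $l\ge1$ it follows that $1+a_{l-1}\hat\theta_l\in[1-\eta^5,1]$, and \eqref{eq:amp} gives the second assertion for $j=l-1$. Also $\mu_{l-1}=\hat\theta_l\beta_l\in[-1,0]$, so $3\mu_{l-1}\le\theta_{l-1}\le2\mu_{l-1}$. This gives the first assertion for $l-1$.

In particular $-\eta^6\le\theta_0\le0$, and therefore $\ell_A\le\beta_0\le(1+2\eta^3)\ell_A$. With \eqref{eq:induction} this yields $\beta_k\le2\ell_A^{2^k}\le1/3$ and $\beta_l\le1$ for $l\le k$. The register is quiet by Lemma~\ref{le:register}(2). Moreover $|e_A|\le2\eta^3$ and $|d_l|\le|\mu_l|\le\eta^6$ for $l<k$. Finally, $\lambda=-\theta_0\beta_0$ lies between $0$ and $\eta^73^k\beta_k\le\ell_A^{2^k}$, which proves \eqref{eq:lambda}.

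\medskip\noindent\emph{Step 4: $s$ is close to $s^\star$.}
Vary $s$, keeping fixed the residuals of the test gates and all other gains outside those gates. As in Step~2, the vector
\[
\Theta s+\lambda\nabla_sU(s,r)+\sigma(s-o)
\]
is negligible. Here $\Theta\succeq0$ is diagonal, and $\Theta_{ii}\le2\omega$ when $|s_i|\le1/2$. Suppose that $|s-s^\star|\ge\sqrt\eta$, and take the inner product with $\hat s=(s-s^\star)/|s-s^\star|$. Since $s_i(s_i-s_i^\star)\ge0$ when $|s_i|>1/2$, we get
\begin{equation}
\label{eq:radial}
\lambda\langle\nabla_sU(s,r),\hat s\rangle\le-\tfrac12\sigma\sqrt\eta.
\end{equation}
If $|s-s^\star|\le\rho$, then \eqref{eq:U} and \eqref{eq:Uclose} bound the inner product below by $\rho\sqrt\eta-\eta\poly(n)\ge0$. This contradicts \eqref{eq:radial}, because $\lambda\ge0$. If $|s-s^\star|>\rho$, then $U(s)\ge2u$, since $s^\star$ is the only zero of $U$. Thus $\ell_A\le1-u$, and \eqref{eq:lambda} gives $\lambda\le\exp(-2^ku)\le\sigma^2$. The left side of \eqref{eq:radial} then has modulus at most $\sigma^2\poly(n)$, again a contradiction. Hence $|s-s^\star|<\sqrt\eta$.

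\medskip\noindent\emph{Step 5: uniqueness.}
In the coordinates $(z,s,r)$, all stationary points lie in the convex set $\Omega$ defined by $|z-z^\star|\le\sqrt\delta$, $|s-s^\star|\le\sqrt\eta$ and the following bounds on the residuals: $\sqrt\eps$ for the head residuals of the guide, $\sqrt\eta$ for the other head residuals, and $\omega$ for the tails. By Lemma~\ref{le:sensitivity}, on $\Omega$ every register is quiet and $|\K|_\infty\le2$.

On $\Omega$ we have $\nabla_z^2p(z,r)\succeq I/2$, by \eqref{eq:delta} and Lemma~\ref{le:sensitivity}. At $(s^\star,0)$,
\[
-\nabla_s^2(V^2)=2^{k+1}\bar v^{2^{k+1}-1}\nabla^2U(s^\star)\succeq\rho I.
\]
The third derivatives of $V^2$ are at most $\poly(n)$, so $-\nabla_s^2(V^2)\succeq\rho I/2$ on $\Omega$.

Suppose that a function $\phi(y,r)$ has second derivative at most $\Lambda\ge1$, and that $\nabla_y^2\phi\succeq c_1I$ with $0<c_1\le1$. If $0<t\le c_1w/(3\Lambda^2)$, the Hessian form of $w|r|^2+t\phi$ is at least
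\[
2w|\dot r|^2+t\big(c_1|\dot y|^2-2\Lambda|\dot y||\dot r|-\Lambda|\dot r|^2\big)\ge\tfrac12tc_1\big(|\dot y|^2+|\dot r|^2\big).
\]
Apply this to $p$ with $(w,t)=(\eps^D,\eps^{D+1})$ and to $-V^2$ with $(w,t)=(\eta^3,\eta^7)$. These two functions involve disjoint variables, and the remaining residuals have weight at least one in $Q$. Hence the Hessian of $Q+\eps^{D+1}p-\eta^7V^2$ is at least $\frac14\eps^{D+1}I$ on $\Omega$. The other terms of \eqref{eq:coordinates} have Hessian at most $\eps^{D+2}2^{\poly(n)}$, up to a negligible amount. So $\Psi$ is strongly convex on $\Omega$ in the new coordinates, and it has at most one stationary point. It has one because it is coercive. Positive definiteness of the Hessian at a stationary point is preserved by the change of coordinates.

The ratio $(\Psi-\min\Psi)/|\nabla\Psi|^2$ is therefore bounded near the minimizer and continuous elsewhere. For large $|\K|$, put $X=|\K|^2+|\alpha\odot\beta|^2$. Then $\Psi=O(X)$, while Lemma~\ref{le:bounded} gives $|\nabla\Psi|\ge X/(4|\K|)\ge\sqrt X/4$. Thus the ratio is bounded everywhere. This proves the first statement.

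\medskip\noindent\emph{Step 6: near-optimal controllers.}
From now on, any number of solutions is allowed. For a solution $x$, at the point $(z^\star,x/4,0)$ all registers are quiet, and \eqref{eq:coordinates} gives
\begin{equation}
\label{eq:depth}
\Psi\le-\eta^7/64+2^{-n}.
\end{equation}
Put $\eps_0=\eta^7/20$ and $\mathcal L=\{\Psi\le-\eta^7/100\}$. Since $J=10\Psi+\mathrm{const}$, every $\K$ with $J(\K)\le J^\star+\eps_0$ belongs to $\mathcal L$.

Let $\K\in\mathcal L$. Then $|\K|\le b$ by Lemma~\ref{le:bounded}, so $\eps^{D+1}|p|\le2^{-n}$, and \eqref{eq:coordinates} implies
\[
0\le Q(r)\le\eta^7(V^2-1/101).
\]
Thus $V^2\ge1/101$, and the residuals on which $V$ depends are at most $\eta^2b$. Lemma~\ref{le:sensitivity} gives $(\bar v-U(s))^{2^k}\ge1/11$, whence $U(s)\le3\cdot2^{-k}\le u$. By \eqref{eq:U}, $|s-x/4|<\rho\le1/16$ for some solution $x$. Rounding $4s$ returns $x$, which proves the second statement.

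\medskip\noindent\emph{Step 7: several solutions.}
The disjoint open sets $\{|s-x/4|<\rho\}$, one for each solution $x$, cover $\mathcal L$. By \eqref{eq:depth}, each of them meets $\mathcal L$. Join two points of $\mathcal L$ in different sets by a segment. Suppose that the instance is US. Then $|\nabla\Psi|$ is bounded away from zero on the compact set where $\Psi$ lies between $-\eta^7/100$ and its maximum on the segment. The gradient flow therefore carries the whole segment into $\mathcal L$ in finite time. Each endpoint stays in its own component of $\mathcal L$, so the resulting path connects different components. This contradiction proves the third statement.
\end{proof}

The main theorem now follows by replication.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Form the Boolean system stating that the SVL circuit accepts $(2^\nu,\mathsf x)$. By the promise it has exactly one solution $x^\star$, which contains the sink and is computable from it. Lemma~\ref{le:guide} and Proposition~\ref{pr:main} give a regular instance with $m_0=\poly(n)$ agents and a tolerance $\eps_0\ge1/\poly(n)$.

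Take the direct sum of $j$ independent copies, where $(m_0/\eps_0)^{1/c}\le j\le\poly(n)$. It is regular with $m=jm_0$ agents, and its cost is the sum of the costs of the copies. The first statement is inherited from the copies. If \eqref{eq:accuracy} holds, some copy has error at most $m^{1-c}/j\le m_0j^{-c}\le\eps_0$. We round the designated gains of every copy and use the SVL circuit to recognize the sink.
\end{proof}

\begin{remark}
The data have polynomial bit length, but some of their entries are exponentially small, and Theorem~\ref{th:main} gives no polynomial bound on the gradient dominance constant. On regular instances the sublevel set of $J(0)$, and the Hessian near it, are polynomially bounded. A polynomial dominance constant would therefore give a polynomial iteration bound for gradient descent \cite{Polyak}. Corollary~\ref{co:main} says that the size of this constant matters, even if one is free to change the algorithm.
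\end{remark}

\begin{remark}
There is an obstacle to replacing the assumption on SVL by $\mathrm P\ne\mathrm{NP}$. A real stationary point $\K^\star$ with $J(\K)\le J(\K^\star)+m^{1-c}$ certifies that $\K$ is a valid answer on a US instance, and such pairs exist for every regular instance. Given a deterministic polynomial-time reduction from satisfiability to our promise problem, one could guess these pairs for all its queries and so certify unsatisfiability. This would place coNP inside the existential theory of the reals, an inclusion that to our knowledge is open.
\end{remark}

\section{Complexity of Tests for Unique Stationarity}
\label{se:tests}

The tests for US in \cite{FK} are only sufficient. Deciding convexity of general quartic polynomials is NP-hard \cite{AOPT}. Our construction gives a corresponding limit for US itself, within distributed LQG control.

\begin{theorem}
\label{th:test}
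Deciding whether a regular instance of $\mathcal P_K$ is US is coNP-hard.
\end{theorem}

\begin{proof}
Given a Boolean formula $\Phi$, consider the circuit that accepts $(\mathsf a,\mathsf x)$ if either $\mathsf a=0$ and $\mathsf x=0$, or $\mathsf a=1$ and $\mathsf x$ satisfies $\Phi$. Its Boolean system has a known solution $x^\star$, coming from $(0,0)$. This solution is unique exactly when $\Phi$ is unsatisfiable. The maps $F(z)=|z|^2$ and $O(z)=x^\star/4$ form a guide. By Proposition~\ref{pr:main}, the resulting instance is US if and only if $\Phi$ is unsatisfiable.
\end{proof}

Unless $\mathrm{NP}=\mathrm{coNP}$, every sound test based on certificates of polynomial length that can be checked in polynomial time therefore misses some regular US instances.

\section{Conclusions}
\label{se:conclusions}

Under the cryptographic assumptions of Theorem~\ref{th:BPR}, unique stationarity does not make distributed LQG control tractable. Hardness appears already for two stages, diagonal gains, well-conditioned data and additive error $m^{1-c}$. Recognizing US is coNP-hard in the same setting. A polynomial-time theory beyond QI must thus use more than the absence of spurious stationary points, for example a quantitative gradient inequality or an explicit convex reformulation.

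These are worst-case statements, and they do not describe typical plants. Our error bound comes from replicating an inverse polynomial gap, and it remains open whether an error equal to a small constant times $m$ is also hard to attain. It is also open whether hardness persists when the state dimension is fixed and the horizon grows.

\section*{Appendix}

In the first two proofs we write $\varpi=\alpha\odot\beta$ and $q(\beta)=\beta^\T\Gamma\beta+2g^\T\beta+q(0)$, with $\Gamma$ symmetric. Let $Z$ be the matrix that acts within each register by $(Z\beta)_l=\beta_{l+1}$. Then $\|Z\|\le1$, the matrix $Z^\T Z$ is diagonal, and
\begin{equation}
\label{eq:expanded}
\Psi=100|\K|^2-200\,\mathbf 1^\T\varpi+|\varpi-Z\beta|^2+q(\beta).
\end{equation}

\subsection*{Proof of Lemma~\ref{le:realize}}
Let $H\in\R^{m\times m}$ have entries $5$ on the diagonal, $1$ on the support of $Z+Z^\T$ and $1/m$ elsewhere. Then $M=H-I$ satisfies $I\preceq M\preceq7I$. Put $\tilde\Gamma_{ij}=\Gamma_{ij}/H_{ij}$, so that $\|\tilde\Gamma\|\le1$, and define
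\[
\Sigma=\begin{bmatrix}I&-10Z\\-10Z^\T&198I+2Z^\T Z+10\tilde\Gamma\end{bmatrix},\qquad P=M^{-1}\begin{bmatrix}1000I&-10\diag(g)\end{bmatrix}\Sigma^{-1}.
\]
The quadratic form of $\Sigma$ at $(y,y')$ is at least $|y-10Zy'|^2+90|y'|^2\ge(|y|^2+|y'|^2)/3$. Hence $\Sigma\succeq I/3$ and $\|P\|\le3030$. With three state blocks of size $m$, take
\[
A_0=\begin{bmatrix}I&0&0\\0&I&0\\0&I&0\end{bmatrix},\quad A_1=\begin{bmatrix}0_{2m\times2m}&0\\-P&0\end{bmatrix},\quad B_0=B_1=C_1^\T=\begin{bmatrix}0\\0\\I\end{bmatrix},\quad C_0^\T=\begin{bmatrix}I\\0\\0\end{bmatrix}.
\]
Let $\Sigma_0=\blkdg(\Sigma,I)$, $M_2=\blkdg(I,I,M)$ and $R_0=499I$. Let all other weights and covariances be identities. This instance is regular.

Denote the first two blocks of $x_0$ by $\bar\xi,\bar\zeta$ and the third block of $w_0$ by $w_0^{(3)}$. Put $\xi=\bar\xi+v_0$ and $\zeta=\bar\zeta+w_0^{(3)}+v_1$. Then $u_0=\alpha\odot\xi$ and $u_1=\beta\odot\zeta+\varpi\odot\xi$, with
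\[
\mathbb E\,\xi\xi^\T=2I,\qquad\mathbb E\,\xi\zeta^\T=-10Z,\qquad\mathbb E\,\zeta\zeta^\T=200I+2Z^\T Z+10\tilde\Gamma.
\]
Since $Z$ has zero diagonal, the costs of $u_0$ and $x_1$ add up to $1000|\alpha|^2$ plus a constant. Up to a constant, the costs of $u_1$ and $x_2$ add up to $\mathbb E\,u_1^\T Hu_1-2\,\mathbb E\,u_1^\T MP(\bar\xi;\bar\zeta)$. These two expectations are
\begin{align*}
\mathbb E\,u_1^\T Hu_1&=10|\varpi|^2-20\,\varpi^\T Z\beta+10\,\beta^\T(100I+Z^\T Z+\Gamma)\beta,\\
\mathbb E\,u_1^\T MP(\bar\xi;\bar\zeta)&=1000\,\mathbf 1^\T\varpi-10\,g^\T\beta.
\end{align*}
Comparison with \eqref{eq:expanded} gives $J=10\Psi+\mathrm{const}$.\qed

\subsection*{Proof of Lemma~\ref{le:bounded}}
By \eqref{eq:expanded},
\[
\tfrac12\langle\nabla\Psi,\K\rangle=100|\K|^2-200\,\mathbf 1^\T\varpi+\langle\varpi-Z\beta,\,2\varpi-Z\beta\rangle+\tfrac12\langle\nabla q,\beta\rangle.
\]
Both $|\varpi-Z\beta|^2$ and $\langle\varpi-Z\beta,2\varpi-Z\beta\rangle$ are at least $\frac12|\varpi|^2-2|\beta|^2$. Both $q$ and $\frac12\langle\nabla q,\beta\rangle$ are at least $-2|\beta|^2-2$. Finally, $\frac14|\varpi|^2-200\,\mathbf 1^\T\varpi\ge-40000m$. Adding these inequalities gives the stated lower bound, which is positive for $|\K|\ge21\sqrt m$.\qed

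\subsection*{Proof of Lemma~\ref{le:register}}
Stationarity in $\alpha_l$ reads $100d_l+\mu_l\beta_l=0$, so $\alpha_l=\beta_l(1-\mu_l/100)$. Substitution in the definition of $\mu_l$ gives the second identity in \eqref{eq:stat}. Half the derivative of $100d_l^2+\mu_l^2$ in $\beta_l$ is $-100d_l+\mu_l\alpha_l=\theta_l\beta_l$. Stationarity in $\beta_l$ gives the third identity.

1) We have $(1+a_l\theta)\beta_{l+1}=\beta_l^2$, so $0\le\beta_{l+1}\le\beta_l^2$. Hence $0\le\mu_l\le\beta_l^2/a_l<100$ and $\theta_l\ge0$.

2) We have $\mu_L=\beta_L^2/a_L\in[0,100)$, so $\theta_L\ge0$. For $k\le l<L$ we have $\mu_l=\theta_{l+1}\beta_{l+1}$, and 1) applies by backward induction. If $|\beta_k|\le1/2$, then $0\le\beta_{l+1}\le\beta_l^2$ and $L-k\ge n$ give $\mu_L\le\beta_L^2\le\omega$. Moreover $0\le\mu_l\le2\mu_{l+1}\beta_{l+1}\le\mu_{l+1}$ and $|d_l|\le\mu_l$. Finally, $\theta_k\le2\mu_k$.

3) By 2), $\theta_1\ge0$. Solving \eqref{eq:stat} gives
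\[
\mu_0=\frac{\theta_1\beta_0^2+f_1}{1+a_0\theta_1},\qquad\beta_1=\frac{\beta_0^2-a_0f_1}{1+a_0\theta_1},\qquad(\theta_0+w)\beta_0=w\ell.
\]
Thus $-|f_1|\le\mu_0\le100+|f_1|$, so $\theta_0\ge-3|f_1|\ge-w/2$. It follows that $|\beta_0|\le1/2$, and then that $|\beta_1|\le1/2$. By 2), $\theta_1\le2\omega$, so $|d_0|\le|\mu_0|\le|f_1|+\omega$. Finally, $|\beta_0-\ell|=|\theta_0\beta_0|/w\le2|\mu_0|/w$.\qed

\subsection*{Proof of Lemma~\ref{le:guide}}
\emph{A reversible line.}
We use Bennett's pebbling \cite{Bennett}. Consider a set of integers that contains $a$ and no element strictly between $a$ and $a+2^j$. We define a procedure $\Pi_j(a)$ whose net effect is to toggle the membership of $a+2^j$. The procedure $\Pi_0(a)$ is the single move that toggles $a+1$. For $j\ge1$, $\Pi_j(a)$ runs $\Pi_{j-1}(a)$, then $\Pi_{j-1}(a+2^{j-1})$, then $\Pi_{j-1}(a)$ again.

Running $\Pi_\nu(0)$ from $\{0\}$ gives sets $X_0,\dots,X_T$, where $T=3^\nu$ and $2^\nu\in X_T$. By induction on $j$, each set has at most $\nu+2$ elements. Consecutive sets differ in one element, whose predecessor belongs to both. The set $X_i$ is computed in polynomial time from the ternary digits of $i$.

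Let $p_i$ be the integer whose $\nu(\nu+1)$ binary digits list the strings $\mathsf x_j$, $j\in X_i\setminus\{0\}$, in order of $j$, padded with zeros. Then $p_0=0$, and $p_T$ contains the sink. Extend the sequence by $p_i=0$ for $i<0$ and $p_i=p_T$ for $i>T$. With the SVL circuit we can test whether a given integer equals $p_i$. From $p_i$ we can compute both $p_{i-1}$ and $p_{i+1}$, by deleting a string or computing a successor.

\emph{A curve.}
Let $\psi(x)=35x^4-84x^5+70x^6-20x^7$. It increases from $0$ to $1$ on $[0,1]$, and its first three derivatives vanish at both ends. Define a $C^3$ curve $\gamma:\R\to\R^2$, with coordinates indexed modulo two, by
\[
\gamma_i(t)=p_i,\qquad\gamma_{i+1}(t)=p_{i-1}+(p_{i+1}-p_{i-1})\psi(t-i),\qquad t\in[i,i+1].
\]
It equals $0$ for $t\le0$ and $y^\star=(p_T,p_T)$ for $t\ge T+1$.

\emph{The landscape.}
Let $t^\star=T+2$, $z=(t,y)$ and $z^\star=(t^\star,y^\star)$. Put
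\[
w=y-\gamma(t),\qquad\tau=\max(-t,0),\qquad\chi=\max(1-4|w|^2,0).
\]
The functions $F_0(t)=(t-t^\star)^2$ and $F_1(t)=2(t+1)^2+2(t^\star+1)^2+1$ satisfy $F_1-F_0\ge1$. Define
\[
F(z)=\chi^4F_0(t)+(1-\chi^4)F_1(t)+\tau^4|y|^2,\qquad O(z)=\max(1-4|z-z^\star|^2,0)^4\,s^\star.
\]
Both maps are $C^3$. Let $Y=T+3+2^{\nu(\nu+1)}$. We verify the conditions on the cube $|z|_\infty\le4Y2^{n+1}$, with $Y$ in place of $1/4$. Composing with the dilation by $4Y$ then gives a guide.

The bounds in (G1) are immediate. To evaluate $F$, let $i=\lfloor t\rfloor$, round $y_i$ to a nearest integer, and test whether it equals $p_i$. If so, we know $\gamma$ on $[i,i+1]$. If not, $|w|\ge1/2$, so $\chi^4$ and its first two derivatives vanish at $z$. The map $O$ is evaluated in the same way, by testing for $p_T$. Condition (G4) holds because $O(z^\star)=s^\star$ and $\nabla^2F(z^\star)=\diag(2,32F_1(t^\star),32F_1(t^\star))$.

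When $\tau>0$ we have $y=w$ and $\gamma'=0$. Therefore
\begin{align*}
\nabla_yF&=\big(32(F_1-F_0)\chi^3+2\tau^4\big)w,\\
G:=\partial_tF+\langle\gamma',\nabla_yF\rangle&=\chi^4F_0'+(1-\chi^4)F_1'-4\tau^3|w|^2.
\end{align*}
If $|y_i|\ge Y$, then $w_i$ has the sign of $y_i$. If $|t|\ge Y$, then $\gamma'=0$ and $G$ has the sign of $t$. This proves (G2).

For (G3), let $\Xi=2^{\poly(n)}\ge10$ bound $|t|$, $|w|$, $|F_0'|$, $|F_1'|$, $1+|\gamma'|$ and $|z-z^\star|$ on the cube. Then $|G|\le\Xi|\nabla F|$. If $\chi<1/\Xi$ and $\tau<1/\Xi$, then $F_1'\ge3$ and $G\ge1$, so $|z-z^\star|\le\Xi^2|\nabla F|$. Otherwise the formula for $\nabla_yF$ gives $|w|\le\Xi^4|\nabla F|$. Since $1-\chi^4\le16|w|^2$,
\[
2|t-t^\star|=|F_0'|\le|G|+(32\Xi+4\Xi^3)\Xi|w|,\qquad|y-y^\star|\le|w|+\Xi|t-t^\star|.
\]
In both cases $|z-z^\star|\le\Xi^{O(1)}|\nabla F|$.\qed

\subsection*{Proof of Lemma~\ref{le:sensitivity}}
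We show by induction on $t$ that, on the ball, gates of depth at most $t$ have $i$-th derivative at most $X_i=(10W)^{it}$, for $i=1,2,3$. This holds for the inputs, with $t=0$. A form in values of depth at most $t\le D$ has $i$-th derivative at most $WX_i\le\Lambda$, and it changes by at most $WX_1/\Lambda\le1/8$. The two factors in \eqref{eq:errors} thus have modulus at most $2$ and $i$-th derivative at most $2WX_i$. By the product rule, the next gate has derivatives at most $8WX_1+1$, $(8W+8W^2)X_2$ and $(8W+24W^2)X_3$. These are at most $(10W)^iX_i$, as required.\qed

\subsection*{Proof of Lemma~\ref{le:approx}}
It suffices to treat one scalar function, say $F$, using only (G1). Let $C_F=2^{\poly(n)}\ge1$ be the bound in (G1), and let $\Delta<1$ be a power of two, chosen at the end. In this proof, $\poly$ is a polynomial in $n$ and $\log(1/\Delta)$.

Call a computation \emph{tame} if it uses $\poly$ additions and multiplications, its constants are rationals of length $\poly$, and all intermediate values are at most $2^{\poly}$ on the inputs considered. We have $4xy=(x+y)^2-(x-y)^2$, and the argument of a square can be rescaled. A tame computation is thus a circuit with $|\ell_j|\le1/8$ and $\Lambda=2^{\poly}$. Lemma~\ref{le:sensitivity} and the chain rule give the following fact.
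\begin{itemize}
\item[$(*)$] Suppose that the inputs of a tame computation are functions of $z$ whose first two derivatives are at most $2^{\poly}$. A perturbation of size $\iota\le2^{-\poly}$ in their values and first two derivatives at a point changes those of all intermediate quantities by at most $2^{\poly}\iota$.
\end{itemize}

\emph{A polynomial step.}
Let $\varphi(x)=3x^2-2x^3$, and let $\varphi_t$ be its $t$-fold iterate. It maps $[0,1]$ increasingly onto itself, satisfies $\varphi_t(1-x)=1-\varphi_t(x)$, and has first two derivatives at most $2^{O(t)}$ there. For complex $|x|\le1/5$ we have $|\varphi(x)|\le4|x|^2$, so $|\varphi_t(x)|\le(4/5)^{2^t}$. By Cauchy's estimates, $\varphi_t$ is $O((4/5)^{2^t})$-close in $C^2$ to $0$ on $[0,1/6]$, and likewise to $1$ on $[5/6,1]$. Also $|\varphi(x)-1/2|\ge\frac54|x-1/2|$ on $[1/6,5/6]$.

\emph{Reading a grid point.}
For now we allow sines and cosines as inputs. For $a\in\{0,1\}$, call $x$ \emph{$a$-good} if it is within $3\Delta/8$ of the grid $\Delta(\mathbb Z+a/2)$. For $|x|\le2^n$ put
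\[
y=x/\Delta-a/2+1/2+2^{n+1}/\Delta.
\]
If $x$ is $a$-good, then $y$ is at distance at least $1/8$ from $\mathbb Z$, and $\lfloor y\rfloor$ identifies the nearest grid point. The number $\frac12(1-\sin(\pi y/2^j))$ then lies on the same side of $1/2$ as the $j$-th bit of $\lfloor y\rfloor$, at distance at least $2^{-j-3}$. Applying $\varphi$ polynomially many times gives a function with values in $[0,1]$ that is $2^{-\poly}$-close in $C^2$ to this bit at every $a$-good point, for any prescribed polynomial.

\emph{Local Taylor polynomials.}
Fix $a\in\{0,1\}^3$. By (G1), a Boolean circuit of polynomial size maps the bits of a point of the corresponding grid to the second-order Taylor coefficients of $F$ at that point, rounded to accuracy $\Delta^3$. Replace each NAND gate by $1-xy$, which preserves $[0,1]$, and feed in the approximate bits. Assemble the coefficients and the grid point from their bits, and evaluate the Taylor polynomial at $z$. This is a tame computation of a function $P_a$, whose value and first two derivatives are at most $2^{\poly}$ on the whole cube. If every $z_i$ is $a_i$-good, then $(*)$ and Taylor's theorem bound the $j$-th derivative of $P_a-F$ at $z$ by $O(C_F\Delta^{3-j})$, for $j=0,1,2$.

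\emph{Gluing.}
Define
\[
\chi_a(z)=\prod_{i=1}^3\varphi_t\big(\cos^2(\pi(z_i/\Delta-a_i/2))\big),\qquad p=\sum_{a\in\{0,1\}^3}\chi_aP_a.
\]
The symmetry of $\varphi_t$ gives $\sum_a\chi_a=1$, so $p-F=\sum_a\chi_a(P_a-F)$. If some $z_i$ is not $a_i$-good, the corresponding squared cosine is below $1/6$. We can therefore choose $t$ with $2^t=\poly$ such that, at these points, the term $\chi_a(P_a-F)$ is $\Delta$-close in $C^2$ to zero. For this $t$, the $j$-th derivative of $\chi_a$ is at most $\poly\cdot\Delta^{-j}$ everywhere. At the remaining points the product rule bounds the same term, and its first two derivatives, by $\poly\cdot C_F\Delta$.

\emph{Removing the trigonometric inputs.}
Each of them has the form $\cos(\pi\ell(z))$, where $\ell$ is a rational affine form with $|\ell|\le2^j$ on the cube and $j=\poly$. It is obtained from $\cos(\pi\ell/2^j)$ by $j$ applications of $x\mapsto2x^2-1$, a tame computation. Replace $\cos(\pi\ell/2^j)$ by its Taylor polynomial of sufficiently large polynomial degree, with coefficients rounded to polynomially many bits. By $(*)$, the whole computation stays tame and $p$ changes by at most $\Delta$ in $C^2$.

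The total error is at most $\poly\cdot C_F\Delta$. It is below $\delta$ for a choice of $\log(1/\Delta)$ that is polynomial in $n$ and $\log(1/\delta)$.\qed

\end{document}
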